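\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref,mathptmx}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\let\le=\leqslant
\let\ge=\geqslant

\begin{document}
\title{Partial mappings and image randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a layerwise computable mapping, a sequence is Martin-L\"of random with respect to the image distribution exactly when it has a random preimage. We extend this theorem to mappings that may produce a finite output with positive probability and whose output semimeasure $\rho$ may be non-computable. The input distribution remains computable. We prove that if $\beta$ is random with respect to a computable distribution $Q$, and $\rho/Q$ is bounded away from zero on the prefixes of $\beta$, then $\beta$ has a random preimage. Under the same lower bound we obtain versions for randomness deficiencies and for Demuth randomness; the latter case was left open by Rute even for almost everywhere defined mappings. For uniform $Q$, a bound on infinitely many prefixes suffices for all mappings exactly when $\beta$ is density random. Finally, we construct a machine whose output semimeasure is maximal but which never outputs a certain sequence.
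\end{abstract}

\section{Introduction}

Suppose that a source of random bits with a computable distribution $P$ feeds a machine, and we can see only what the machine prints. We observe an infinite sequence $\beta$. Could it come from a normal run of this device? In other words, is $\beta$ the image of a sequence that is Martin-L\"of random with respect to~$P$?

If the output is infinite with probability~$1$, we can answer without opening the machine. The output distribution $Q$ is computable, images of $P$-random sequences are $Q$-random (\emph{randomness conservation}), and each $Q$-random sequence is such an image (\emph{no randomness from nothing}). The main theorem of Bienvenu, Hoyrup and Shen~\cite{bhs} states these properties for layerwise computable mappings; see also Hoyrup and Rojas~\cite{hr}. The paper~\cite{bhs} also contains versions for two kinds of randomness deficiency.

A general machine, however, may get stuck after printing finitely many bits. Let $\rho(y)$ be the probability that its output starts with the string~$y$. The function $\rho$ is then only a lower semicomputable semimeasure. Bienvenu, H\"olzl, Porter and Shafer~\cite{bhps} extended both properties to the case of \emph{computable} $\rho$, and obtained a positive result for $2$-random inputs. They also found two machines with the same $\rho$ that map the Martin-L\"of random sequences onto different sets. So $\rho$ alone cannot answer our question for every~$\beta$. Levin~\cite{levin} (see the exposition by Barmpalias and Shen~\cite{bs}) obtains random preimages for a machine specially built from a given semimeasure. This does not tell us what other machines with that semimeasure do.

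We show that a simple condition on $\rho$ guarantees a random preimage for \emph{every} machine:
\begin{quote}
\emph{if $\beta$ is random with respect to some computable distribution $Q$, and there is $c>0$ such that $\rho(y)\ge c\,Q(y)$ for all prefixes $y$ of $\beta$, then $\beta$ is the image of a $P$-random sequence.}
\end{quote}
Nothing is assumed about the other values of $\rho$, about its computability, or about the probability of getting stuck. The mapping only needs to be computable in the layerwise sense. The opposite bound $\rho(y)\le C\,Q(y)$ gives randomness conservation, by a standard argument (compare Miller and Yu~\cite{my}). The main theorem of~\cite{bhs} is the case $\rho=Q$.

The proofs for computable $\rho$ in~\cite{bhs,bhps} find the preimage in an effectively closed set on which the mapping has infinite values. In our setting there may be no non-empty set of this kind. We construct instead a probability measure on the preimages of $\beta$, as a limit of conditional distributions. Such limits were used by Takahashi~\cite{takahashi} (see also~\cite{bst}) and by Rute~\cite{rute} for almost everywhere defined mappings. For partial mappings the limit could be concentrated on inputs where the machine gets stuck. The main new step is to show that the randomness of $\beta$ prevents this.

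Section~\ref{sec:partial} introduces layerwise computable partial mappings, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:remarks} gives its versions for deficiencies and for stronger notions of randomness, including Demuth randomness, the case left open in~\cite[Section~1.2]{rute}. There we also examine the three hypotheses of the statement above. Martin-L\"of randomness of $\beta$ cannot be weakened. For uniform $Q$, ``all prefixes'' can be replaced by ``infinitely many prefixes'' exactly for density random~$\beta$. And $Q$ cannot be allowed to be a lower semicomputable semimeasure, with randomness understood in the Levin--Schnorr sense.

\section{Layerwise computable partial mappings}\label{sec:partial}

We denote the Cantor space by $\Omega$ and the uniform distribution on it by $\lambda$. We write $x\preceq y$ if $x$ is a prefix of $y$; a string counts as its own prefix and extension. The interval $y\Omega$ consists of the infinite extensions of $y$, and $Q(y)$ stands for $Q(y\Omega)$. Logarithms are binary. Standard facts about randomness can be found in~\cite{dh}. We will need \emph{Solovay's criterion}: if $Q$ is computable and $S$ is an enumerable set of strings with $\sum_{y\in S}Q(y)<\infty$, then a $Q$-random sequence has only finitely many prefixes in~$S$.

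Fix a computable distribution $P$ on $\Omega$ and a universal Martin-L\"of test $\Omega=U_0\supset U_1\supset U_2\supset\ldots$ for it. Thus the sets $U_i$ are uniformly effectively open, $P(U_i)\le2^{-i}$, and the function $\sup\{i\mid\alpha\in U_i\}$ is maximal, up to an additive constant, among those given by tests. The $P$-random sequences are the ones outside $\bigcap_iU_i$.

Let $F$ assign a \emph{finite or infinite} bit sequence to each $P$-random sequence. We call $F$ a \emph{layerwise computable partial mapping} if some machine with a write-only output tape, given $i$ and $\alpha\notin U_i$, prints exactly $F(\alpha)$. The machine need not halt when $F(\alpha)$ is finite. If all the values of $F$ are infinite, this is the layerwise computability of~\cite{bhs,hr}. If the machine ignores $i$, we get an arbitrary Turing functional, restricted to random inputs. Let
$$
A_y=\{\alpha\mid \alpha\text{ is $P$-random and } y\preceq F(\alpha)\},\qquad \rho(y)=P(A_y).
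$$
The sets $A_{y0}$ and $A_{y1}$ are disjoint subsets of $A_y$, so $\rho(y)\ge\rho(y0)+\rho(y1)$. We call $\rho$ the \emph{output semimeasure} of~$F$.

It is convenient to dispose of the layers at the start. Call a closed set $K$ \emph{approximable} if it is the intersection of a computable decreasing sequence of clopen sets $K_j$ with $P(K_j\setminus K)\le2^{-j}$. Finite unions of approximable sets are approximable, and their Boolean combinations have computable measure. If $U$ is effectively open, then $P(U\cap K)$ is lower semicomputable. All this is uniform in the algorithms that describe the sets. An approximable null set contains no random sequences.

\begin{proposition}\label{pr:closed}
For every layerwise computable partial mapping there are uniformly approximable sets $\varnothing=A_{y,0}\subset A_{y,1}\subset\ldots$ such that $A_y$ is the set of $P$-random elements of $\bigcup_sA_{y,s}$.
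\end{proposition}

\begin{proof}
Let $W_{y,i}$ be the effectively open set of inputs on which the machine, given $i$, prints an extension of~$y$. Then $W_{y,i}\setminus U_i=A_y\setminus U_i$.

Take some $i$ and an interval $I$ enumerated into $W_{y,i}$. We construct clopen sets $K_j\subset W_{y,j}$ for $j\ge i$, starting with $K_i=I$. A point of $K_j\setminus U_j$ belongs to $A_y\setminus U_{j+1}$ and hence to $W_{y,j+1}$. So $U_j$ and $W_{y,j+1}$ cover $K_j$. Searching for a finite subcover, we find a clopen $K_{j+1}\subset K_j\cap W_{y,j+1}$ with $K_j\setminus K_{j+1}\subset U_j$.

Let $K=\bigcap_jK_j$. Since $K_j\setminus K\subset U_j$, the set $K$ is approximable and contains $I\setminus U_i$. A random point of $K$ lies in $W_{y,j}\setminus U_j$ for large $j$, so it belongs to $A_y$. Conversely, each point of $A_y$ lies in $I\setminus U_i$ for some pair $(i,I)$. It remains to let $A_{y,s}$ be the union of the sets $K$ for the pairs $(i,I)$ found within $s$ steps.
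\end{proof}

Next we explain how to move tests between the input and the output. Let $Q$ be any computable distribution on $\Omega$. For an open set $U$ and $r>0$ let
$$
H_r(U)=\bigcup\{y\Omega\mid P(U\cap A_y)>r\,Q(y)\}.
$$
Both parts of the next proposition adapt known arguments. The first is the estimate for ``heavy intervals'' from~\cite[Lemma~1]{bst}. The second is the trimming of preimages used in~\cite{my}.

\begin{proposition}\label{pr:tests}
\textup{\textbf{(a)}}~$Q(H_r(U))\le P(U)/r$. If $U$ is effectively open and $r$ is rational, then $H_r(U)$ is effectively open.

\textup{\textbf{(b)}}~For an effectively open set $V$ and rational $C,\delta>0$ there is an effectively open set $V'$ with $P(V')\le C\,Q(V)+\delta$ that contains every $P$-random $\alpha$ such that $F(\alpha)\in V$ and $\rho(y)<C\,Q(y)$ for all $y\preceq F(\alpha)$.

Both constructions are uniform and work with any oracle.
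\end{proposition}

\begin{proof}
\textbf{(a)} The minimal strings $y$ with $P(U\cap A_y)>rQ(y)$ are pairwise incomparable, so their sets $A_y$ are disjoint. Adding the inequalities for these strings gives the bound. The condition on $y$ is enumerable because $P(U\cap A_y)=\sup_sP(U\cap A_{y,s})$.

\textbf{(b)} Enumerate $V$ as a disjoint union of intervals $y_0\Omega,y_1\Omega,\ldots$ Whenever we find that $P(A_{y_k,s})<C\,Q(y_k)$, we put into $V'$ a clopen superset of $A_{y_k,s}$ with excess measure at most $\delta2^{-k-s-2}$. For fixed $k$ the selected sets $A_{y_k,s}$ are nested, so their union has measure at most $C\,Q(y_k)$. If $\rho(y_k)<C\,Q(y_k)$, then all of them are selected, and $V'$ contains $A_{y_k}$.
\end{proof}

\section{Image randomness}\label{sec:main}

Let $P$ and $Q$ be computable distributions on $\Omega$. Let $F$ be a layerwise computable partial mapping on $P$-random sequences, with output semimeasure~$\rho$. We do not assume that $Q$ is the image of~$P$.

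\begin{theorem}\label{th:main}
\textup{\textbf{(i)}}~The semimeasure $\rho$ is lower semicomputable. If all the values of $F$ are infinite, it is a computable distribution.

\textup{\textbf{(ii)}}~Let $\alpha$ be $P$-random and let $\beta=F(\alpha)$ be infinite. If there is $C$ such that $\rho(y)\le C\,Q(y)$ for all $y\preceq\beta$, then $\beta$ is $Q$-random.

\textup{\textbf{(iii)}}~Let $\beta$ be $Q$-random. If there is $c>0$ such that $\rho(y)\ge c\,Q(y)$ for all $y\preceq\beta$, then $\beta=F(\alpha)$ for some $P$-random~$\alpha$.

\textup{\textbf{(iv)}}~More precisely, let $\beta$ be $Q$-random and let $c>0$ be a rational number such that $\rho(y)>c\,Q(y)$ for all $y\preceq\beta$. Then there is a probability measure $\mu$, concentrated on the $P$-random preimages of $\beta$, such that for every open set $U$ and every $r>0$
\begin{equation}\label{eq:transfer}
\beta\notin H_r(U)\quad\Rightarrow\quad\mu(U)\le r/c.
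\end{equation}
\end{theorem}

In particular, if $\rho$ and $Q$ differ by at most a constant factor, then the infinite values of $F$ are exactly the $Q$-random sequences, whether or not $\rho$ is computable.

\begin{proof}
\textbf{(i)} By Proposition~\ref{pr:closed}, $\rho(y)=\sup_sP(A_{y,s})$ is lower semicomputable. If all the values of $F$ are infinite, then $\rho$ is additive. Its values on the strings of a given length then have sum $1$, so they can be approximated from above too.

\textbf{(ii)} For $y\preceq\beta$ the random sequence $\alpha$ lies in some $A_{y,s}$. Hence $\rho(y)>0$, and so $Q(y)>0$. Increasing $C$, we may assume that it is rational and that the inequalities are strict. Suppose that $\beta$ belongs to all the sets $V_k$ of a Martin-L\"of test for~$Q$. Proposition~\ref{pr:tests}(b) gives uniformly effectively open sets $V'_k\ni\alpha$ with $P(V_k')\le(C+1)2^{-k}$, a contradiction.

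\textbf{(iii)} Since $Q(y)>0$ for all prefixes of a $Q$-random sequence, we may decrease $c$ and apply~(iv).

\textbf{(iv)} \emph{Step 1: conditional distributions.} Let $T$ be the set of strings $y$ such that $\rho(z)>cQ(z)$ for all $z\preceq y$. This is an enumerable tree containing all the prefixes of~$\beta$. For $y\in T$ we search for some $s$ with $P(A_{y,s})>cQ(y)$ and let $C_y=A_{y,s}$. The search terminates for all $y\in T$. If $y,y'\in T$ are incomparable, then $C_y\cap C_{y'}$ has no random points and is a null set.

Let $y_n$ be the $n$-bit prefix of $\beta$, and let $\mu_n$ be $P$ conditioned on $C_{y_n}$. For every Borel set~$X$,
\begin{equation}\label{eq:domination}
\mu_n(X)\le\frac{P(X\cap A_{y_n})}{c\,Q(y_n)}.
\end{equation}
Note that the sets $C_{y_n}$ need not be nested: the inputs that produce $y_n$ early may never produce $y_{n+1}$.

\emph{Step 2: the mass does not escape.} We prove the following property.
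\begin{quote}
$(*)$ For every $x\preceq\beta$ and every rational $\varepsilon>0$ there is a closed set $D$, all of whose $P$-random points belong to $A_x$, such that $\mu_n(D)\ge1-\varepsilon$ for all large~$n$.
\end{quote}
Fix $x$ and $\varepsilon$. By induction we define approximable sets $D_y$ for all $y\in T$ that extend $x$, and \emph{mark} some of these strings. Let $D_x=C_x$. Let $y\in T$ be a child of a string $z\succeq x$. Since $P(C_y)>0$, at least one of the inequalities
$$
P(C_y\setminus D_z)<\varepsilon P(C_y),\qquad P(C_y\setminus D_z)>\tfrac{\varepsilon}{2}P(C_y)
$$
is true. We approximate both sides until one of the inequalities is confirmed. If it is the first one, we let $D_y=D_z$. Otherwise we mark $y$ and let
$$
D_y=D_z\cup C_y,\qquad N_y=C_y\setminus D_z.
$$
The decision about $y$ uses only the sets attached to the prefixes of $y$, so the set of marked strings is enumerable.

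For different marked strings $y$ and $y'$ the intersection $N_y\cap N_{y'}$ is null. If $y$ and $y'$ are incomparable, this is true already for $C_y\cap C_{y'}$. If $y$ is a proper prefix of $y'$, and $z'$ is the parent of $y'$, then $N_y\subset D_y\subset D_{z'}$, while $N_{y'}$ is disjoint from $D_{z'}$. Therefore
$$
\frac{\varepsilon c}{2}\sum_{y\text{ marked}}Q(y)\le\sum_{y\text{ marked}}P(N_y)\le1.
$$
By Solovay's criterion, only finitely many prefixes of $\beta$ are marked. So for all large $n$ the set $D_{y_n}$ is one and the same set $D$, and the first inequality gives $\mu_n(D)>1-\varepsilon$. The set $D$ is a finite union of sets $C_y$ with $y\succeq x$. Hence it is closed and its random points belong to $A_x$. This proves~$(*)$.

\emph{Step 3: passing to the limit.} This step uses only \eqref{eq:domination}, $(*)$ and the randomness of~$\beta$. Since $\Omega$ is compact, some subsequence of $\mu_n$ converges weakly to a probability measure~$\mu$. Then $\mu(U)\le\sup_n\mu_n(U)$ for open $U$, and $\mu(D)\ge\liminf_n\mu_n(D)$ for closed~$D$.

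If $\beta\notin H_r(U)$, then $P(U\cap A_{y_n})\le rQ(y_n)$ for all~$n$. Together with \eqref{eq:domination} this gives~\eqref{eq:transfer}.

Fix a rational $r>0$. The sets $H_r(U_i)$ are uniformly effectively open and have $Q$-measure at most $2^{-i}/r$, so $\beta$ lies outside one of them. By~\eqref{eq:transfer}, $\mu(\bigcap_iU_i)\le r/c$. As $r$ is arbitrary, $\mu$-almost all sequences are $P$-random.

Now $(*)$ implies that $\mu(A_x)\ge\mu(D)\ge1-\varepsilon$ for every $\varepsilon$. So $\mu(A_x)=1$ for all $x\preceq\beta$. The intersection of these sets $A_x$ is the set of $P$-random preimages of $\beta$, and it has $\mu$-measure~$1$.
\end{proof}

\begin{remark}
Part (iii) contains the result of~\cite[Theorem~3.4]{bhps} on computable semimeasures~$\rho$. There a test consists of uniformly enumerable sets of strings $S_k$ with $\sum_{y\in S_k}\rho(y)\le2^{-k}$. Take a computable distribution $Q\ge\rho$, as in the proof of~\cite[Proposition~3.5]{bhps}. A sequence $\beta$ that passes all tests for $\rho$ is $Q$-random. The strings with $\rho(y)<2^{-k}Q(y)$ give a test for $\rho$, once they are replaced by an enumerable prefix-free set of extensions covering the same sequences. So $\rho/Q$ is bounded away from zero along~$\beta$.
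\end{remark}

\begin{remark}
Even when $\lambda/2\le\rho\le\lambda$, the inputs with infinite output may contain no non-empty effectively closed set. Using the halting problem, choose for each $e\ge0$ an interval of measure $2^{-e-2}$ that meets the $e$th effectively closed set, if that set is non-empty. The complement $G$ of the union of these intervals is a $\Pi^0_2$ set of measure at least $1/2$ with no non-empty effectively closed subsets. Write $G=\bigcap_nG_n$ with uniformly effectively open $G_n$. Consider the machine that reads its input as a pair $(\gamma,\beta)$ and prints the $n$th bit of $\beta$ once $\gamma$ has appeared in $G_1,\ldots,G_n$. Its output is infinite exactly on $G\times\Omega$, and the projection of an effectively closed set is effectively closed.
\end{remark}

\section{Remarks and enhancements}\label{sec:remarks}

\subsection{Quantitative version}

Two deficiency functions are considered in~\cite{bhs}; see~\cite{gacs} for their properties. The \emph{probability-bounded} deficiency is $d_P(\alpha)=\sup\{i\mid\alpha\in U_i\}$. The \emph{expectation-bounded} deficiency is $d_P=\log t_P$, where $t_P\ge1$ is a lower semicomputable $P$-integrable function that is maximal up to a constant factor. The next theorem holds for both, provided that $d_P$ and $d_Q$ are of the same kind.

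\begin{theorem}\label{th:quantitative}
For $P$, $Q$ and $F$ as in Theorem~\textup{\ref{th:main}} there is a constant $b$ with the following properties for all integers $m,j\ge1$.

\textup{\textbf{(a)}}~If $\alpha$ is $P$-random, $\beta=F(\alpha)$ is infinite, and $\rho(y)<2^mQ(y)$ for all $y\preceq\beta$, then
$$
d_Q(\beta)\le d_P(\alpha)+m+2\log m+b.
$$

\textup{\textbf{(b)}}~Let $\beta$ be $Q$-random, with $\rho(y)>2^{-m}Q(y)$ for all $y\preceq\beta$. Let $\mu$ be the measure from Theorem~\textup{\ref{th:main}(iv)} for $c=2^{-m}$. Then, with $\mu$-probability at least $1-2^{-j}$, a preimage $\alpha$ of $\beta$ satisfies
$$
d_P(\alpha)\le d_Q(\beta)+(m+j)+2\log(m+j)+b.
$$
\end{theorem}

Thus the formula $d_Q(\beta)=\inf\{d_P(\alpha)\mid F(\alpha)=\beta\}+O(1)$, proved in~\cite{bhs} for $\rho=Q$, holds whenever $\rho$ and $Q$ differ by at most a constant factor. One lemma handles both parts of the theorem and both deficiencies.

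\begin{lemma}\label{lem:deficiency}
Let $P$ and $Q$ be computable distributions, and let $E_k=\{\alpha\mid d_P(\alpha)>k\}$. Let $V_{k,l}$, for $k\ge0$ and $l\ge1$, be uniformly effectively open sets with $Q(V_{k,l})\le2^l(P(E_k)+4^{-k})$. Then $d_Q\ge k-l-2\log l-O(1)$ on $V_{k,l}$.
\end{lemma}

\begin{proof}
In the probability-bounded case $Q(V_{k,l})\le2^{l-k+1}$. The union of all $V_{k,l}$ with $k\ge i+l+2\log l+3$ has measure at most $2^{-i-1}\sum_ll^{-2}<2^{-i}$. These unions form a Martin-L\"of test, and we use the maximality of $d_Q$.

In the expectation-bounded case $\sum_k2^kP(E_k)\le2\int t_P\,dP<\infty$. So the lower semicomputable function $\sum_{k,l}2^{k-l}l^{-2}\chi_{V_{k,l}}$ is $Q$-integrable, and hence is $O(t_Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{th:quantitative}}]
\textbf{(a)} Apply Proposition~\ref{pr:tests}(b) to the set $\{d_Q>k\}$ with $C=2^m$ and $\delta=4^{-k}$. The resulting set $V_{k,m}$ contains $\alpha$ whenever $k<d_Q(\beta)$. Now use the lemma with $P$ and $Q$ exchanged.

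\textbf{(b)} By Proposition~\ref{pr:tests}(a), the lemma applies to $V_{k,l}=H_{2^{-l}}(E_k)$. Take $l=m+j$. Then $\beta\notin V_{k,l}$ for some $k\le d_Q(\beta)+l+2\log l+O(1)$, and \eqref{eq:transfer} gives $\mu(E_k)\le2^{m-l}=2^{-j}$.
\end{proof}

If we want the bound for preimages to hold with all oracles, then the lower bound on $\rho$ is also necessary. Let $d_P^Z$ and $d_Q^Z$ be the probability-bounded deficiencies with oracle $Z$, defined by oracle tests that are universal with constants independent of~$Z$.

\begin{proposition}\label{pr:necessary}
For $P$, $Q$ and $F$ as in Theorem~\textup{\ref{th:main}}, the following are equivalent:

\textup{\textbf{(a)}}~there is $c>0$ such that $\rho(y)\ge c\,Q(y)$ for all strings $y$;

\textup{\textbf{(b)}}~there is $b$ such that $\inf\{d^Z_P(\alpha)\mid F(\alpha)=\beta\}\le d^Z_Q(\beta)+b$ for all $\beta$ and all oracles~$Z$.
\end{proposition}

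\begin{proof}
Assume (a). If $d_Q^Z(\beta)$ is finite, then $\beta$ is $Q$-random and Theorem~\ref{th:main}(iv) applies with a fixed $c$. Since \eqref{eq:transfer} holds for all open sets, the proof of Theorem~\ref{th:quantitative}(b) works with oracle $Z$, uniformly in~$Z$.

Assume (b). Suppose that $Q(y)>2^{-k}$ and $\rho(y)<2^{-l}$, and let $Z$ encode the pair $(y,l)$. In the notation of Proposition~\ref{pr:closed}, the set $U_l\cup W_{y,l}$ covers $A_y$ and has measure less than $2^{1-l}$. A single oracle algorithm enumerates it. We make this algorithm a test for every oracle by letting it add an interval only after checking that the measure stays below $2^{1-l}$. So $d_P^Z\ge l-O(1)$ on $A_y$. On the other hand, $y\Omega$ contains some $\beta$ with $d_Q^Z(\beta)<k$, and all its preimages lie in $A_y$. Hence $l\le k+O(1)$ with a constant independent of $y$, which gives~(a).
\end{proof}

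\subsection{Other notions of randomness}

Recall two stronger notions. A sequence is \emph{weakly $2$-random} with respect to $P$ if it avoids $\bigcap_kG_k$ whenever the sets $G_k$ are uniformly effectively open and $P(G_k)\to0$. A \emph{Demuth test} is a sequence of effectively open sets $G_k$ with $P(G_k)\le2^{-k}$, where an index of $G_k$ is the limit of a computable approximation whose number of changes is bounded by a computable function of~$k$. A sequence is \emph{Demuth random} if for each such test it belongs to only finitely many~$G_k$.

For almost everywhere defined computable mappings, image randomness is known for weak $2$-randomness~\cite{bhps}, and conservation is known for Demuth randomness. The other half for Demuth randomness is the open entry in Rute's table~\cite[Section~1.2]{rute}. The measure $\mu$ works for all these notions at once.

\begin{theorem}\label{th:notions}
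Consider Demuth randomness, weak $2$-randomness, or Martin-L\"of randomness with some oracle. Under the assumptions of Theorem~\textup{\ref{th:main}(ii)}, if $\alpha$ is $P$-random in this sense, then $\beta$ is $Q$-random in the same sense. Under the assumptions of Theorem~\textup{\ref{th:main}(iv)}, if $\beta$ is $Q$-random in this sense, then $\mu$-almost all its preimages are $P$-random in the same sense.
\end{theorem}

\begin{proof}
For the first claim, take a test $(V_k)$ that rejects $\beta$, and $m$ such that $\rho(y)<2^mQ(y)$ for all $y\preceq\beta$. Apply Proposition~\ref{pr:tests}(b) to $V_{k+m+1}$ with $C=2^m$ and $\delta=2^{-k-1}$. The resulting sets form a test of the same type that rejects~$\alpha$.

For the second claim it suffices to consider one test $(G_k)$, since there are countably many. If it is a Demuth test, let
$$
V_k=H_{2^{1-k}}(G_{2k}\cup G_{2k+1}).
$$
Then $Q(V_k)\le2^{k-1}\cdot2^{1-2k}=2^{-k}$. An index of $V_k$ is a total computable function of $k$ and the indices of $G_{2k}$ and $G_{2k+1}$, so $(V_k)$ is a Demuth test for~$Q$. Thus $\beta\notin V_k$ for all large $k$, and \eqref{eq:transfer} gives $\mu(G_{2k}\cup G_{2k+1})\le2^{1-k}/c$ for these~$k$. By the Borel--Cantelli lemma, $\mu$-almost all sequences pass $(G_k)$.

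In the other two cases, for each rational $r>0$ the sets $H_r(G_k)$ form a test of the same type for $Q$, up to a shift of indices. So $\beta$ avoids one of them, and $\mu(\bigcap_kG_k)\le r/c$. Let $r$ tend to~$0$.
\end{proof}

For weaker notions, partial mappings behave differently. Rute~\cite{rute} proved that computably random sequences have computably random preimages under almost everywhere defined computable mappings. The next proposition shows that Theorem~\ref{th:main}(iii) has no analogue for computable randomness, or for any notion strictly weaker than Martin-L\"of's.

\begin{proposition}\label{pr:weaker}
There is a machine with uniformly distributed input such that $\rho\ge\lambda/2$ and every infinite output, on any input, is Martin-L\"of random.
\end{proposition}

\begin{proof}
Enumerate each set $U_i$ ($i\ge0$) of the universal test for $\lambda$ as a disjoint union of intervals $y_{i,k}\Omega$. The measures of all these intervals add up to at most~$2$. By the Kraft--Chaitin lemma we can assign to the pairs $(i,k)$ prefix-free codes $p_{i,k}$ of length $|y_{i,k}|+1$. On input $p_{i,k}\gamma$ the machine prints $y_{i,k}\gamma$ bit by bit, and halts if it discovers that this sequence belongs to $U_{i+1}$. An infinite output lies outside some $U_{i+1}$ and so is random. The probability of an infinite output in $y\Omega$ is $\frac12\sum_i\lambda(y\Omega\cap(U_i\setminus U_{i+1}))=\frac12\lambda(y)$.
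\end{proof}

\subsection{Lower bounds on infinitely many prefixes}

In the proof of Theorem~\ref{th:main} we could process a string after all its prefixes because the lower bound held for each of them. What happens if it holds only infinitely often? We answer this for $Q=\lambda$. A sequence $\beta$ is \emph{density random}~\cite{mnz} if it is Martin-L\"of random and, for every effectively closed set $K\ni\beta$, the ratio $\lambda(K\cap y\Omega)/\lambda(y)$ tends to $1$ along the prefixes $y$ of~$\beta$. This is strictly stronger than Martin-L\"of randomness; for instance, Chaitin's number is not density random.

\begin{theorem}\label{th:density}
The following properties of $\beta\in\Omega$ are equivalent:

\textup{\textbf{(a)}}~$\beta$ is density random;

\textup{\textbf{(b)}}~for every computable $P$ and every layerwise computable partial mapping such that $\limsup\rho(y)/\lambda(y)>0$ along the prefixes of $\beta$, the sequence $\beta$ has a $P$-random preimage.
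\end{theorem}

We use a result of Andrews, Cai, Diamondstone, Lempp and Miller. The \emph{weight} of a set of strings is the sum of $2^{-|y|}$ over its elements. A computable sequence of finite sets of strings $X_0=\varnothing,X_1,X_2,\ldots$ of bounded weight is a \emph{Madison test} if
\begin{itemize}
\item[(M1)] every string in $X_{t-1}\setminus X_t$ has a proper prefix in $X_t\setminus X_{t-1}$;
\item[(M2)] if the proper extensions of $z$ in $X_t$ have weight greater than $2^{-|z|}$, then $z\in X_t$.
\end{itemize}
The result says that a density random sequence has only finitely many prefixes that belong to $X_t$ for all large~$t$~\cite[Definition~3.4 and Lemma~3.5]{mnz}. Our test is modelled on the one built for martingales in~\cite[Lemma~3.8]{mnz}.

\begin{proof}
Assume (b). The identity mapping shows that $\beta$ is random. Let $K\ni\beta$ be effectively closed. Consider the machine that waits until its input is found to be outside $K$, and then copies the input. For $P=\lambda$ and non-empty $y$ we have $\rho(y)=\lambda(y\Omega\setminus K)$. Since $\beta$ has no preimage, $\rho(y)/\lambda(y)\to0$ along~$\beta$. This gives~(a).

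Assume (a). Choose $c>0$ and prefixes $y_1,y_2,\ldots$ of $\beta$ of increasing length with $\rho(y_n)>c\lambda(y_n)$. Let $\mu_n$ be $P$ conditioned on $A_{y_n}$. Then \eqref{eq:domination} holds, so by Step~3 of the proof of Theorem~\ref{th:main} it is enough to prove~$(*)$. Fix $x\preceq\beta$ and a rational $\varepsilon>0$. We will find $r$ such that
\begin{equation}\label{eq:tail}
P(A_y\setminus A_{x,r})\le\varepsilon2^{-|y|}\quad\text{for all sufficiently long }y\preceq\beta.
\end{equation}
Then $\mu_n(A_{x,r})\ge1-\varepsilon/c$ for large $n$, and $(*)$ follows.

For $q\ge1$ let $\sigma_q(y)=P(A_y\cap(A_{x,q}\setminus A_{x,q-1}))$. These functions are uniformly lower semicomputable and satisfy $\sigma_q(y)\ge\sigma_q(y0)+\sigma_q(y1)$. Their values at the empty string add up to at most~$1$. Take computable rational approximations $\sigma_{q,t}$, increasing to $\sigma_q$ as $t\to\infty$, that vanish on strings longer than $t$ and satisfy the same inequality. (Any lower approximation of finite support can be raised, from the leaves to the root, to the least one that satisfies it.)

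We build sets $X_t$ in stages. Each $y\in X_t$ has a label $\ell_t(y)$, the last stage at which it entered. For any string $y$, let $r_t(y)$ be the label of its longest proper prefix in $X_t$, or $0$ if there is none. At stage $t\ge1$ call a string $y\notin X_{t-1}$ \emph{ready} if
$$
\sum_{r_{t-1}(y)<q\le t}\sigma_{q,t}(y)>\varepsilon2^{-|y|}.
$$
To get $X_t$ from $X_{t-1}$, add all the minimal ready strings and remove all their proper extensions. This ensures~(M1).

The value $r_t(y)$ does not change when $y$ enters or while it stays in the set. So each $y\in X_t$ satisfies
$$
\sum_{r_t(y)<q\le\ell_t(y)}\sigma_{q,t}(y)>\varepsilon2^{-|y|}.
$$
Labels increase along chains in $X_t$, and the ranges of $q$ for two comparable elements of $X_t$ are disjoint. Thus each $q$ is used by pairwise incomparable strings. Adding the inequalities, we see that $X_t$ has weight at most $1/\varepsilon$, and that for every $z$
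\begin{equation}\label{eq:weight}
\varepsilon\sum_{y\in X_t,\ y\succ z}2^{-|y|}\le\sum_{r_t(z)<q\le t}\sigma_{q,t}(z).
\end{equation}
Suppose that $z$ violates (M2). Then $z$ has a proper extension in $X_t$, so no prefix of $z$, including $z$, was ready at stage~$t$. Hence $z\notin X_{t-1}$ and $r_{t-1}(z)=r_t(z)$. But now \eqref{eq:weight} says that $z$ was ready, a contradiction. So $(X_t)$ is a Madison test.

By induction on length, the membership and the label of each string stabilize. Only finitely many prefixes of $\beta$ stay in the test forever. Let $r$ be the final label of the longest of them, or $0$ if there are none. Let $y$ be any longer prefix of~$\beta$. At all late stages $y$ is outside the test and $r_t(y)=r$. Also, $y$ is not ready, since otherwise one of its prefixes would enter. Letting $t\to\infty$, we get $\sum_{q>r}\sigma_q(y)\le\varepsilon2^{-|y|}$. For $y\succeq x$ this is~\eqref{eq:tail}.
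\end{proof}

\subsection{An application to machines with maximal output semimeasure}

Consider ordinary machines with uniformly distributed input. Call such a machine \emph{dominant} if its output semimeasure is maximal, up to a constant factor, among the lower semicomputable semimeasures. The standard example reads a program from the beginning of its input and runs it on the rest. By the Ku\v cera--G\'acs theorem, this machine produces every infinite sequence from some random input. How much of this follows from dominance alone?

\begin{theorem}\label{th:dominant}
\textup{\textbf{(a)}}~A sequence that is random with respect to some computable distribution has a random preimage under every dominant machine.

\textup{\textbf{(b)}}~There are a dominant machine and an infinite sequence that it does not output on any input.
\end{theorem}

Part (b) shows a limit of Theorem~\ref{th:main}(iii). Let $a$ be the output semimeasure of a fixed dominant machine~$S$. For a computable distribution $Q$, the Levin--Schnorr criterion says that $\beta$ is $Q$-random if and only if $a(y)=O(Q(y))$ for $y\preceq\beta$. This condition makes sense for lower semicomputable semimeasures $Q$ as well, and for $Q=a$ every sequence satisfies it. By (b), the theorem does not extend to such~$Q$.

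\begin{proof}
\textbf{(a)} A dominant machine satisfies $\rho\ge cQ$ for every computable $Q$ and some $c>0$, so Theorem~\ref{th:main}(iii) applies.

\textbf{(b)} We construct a sequence $\beta$ and two machines that never output it. The output semimeasure of the first is at least $a/32$ on the prefixes of $\beta$, and that of the second is at least $a/32$ on all other strings. Choosing between them by the first input bit, we get the required machine.

Let $S_t(\alpha)$ be the output of $S$ on $\alpha$ after $t$ steps, and let $a_t(y)=\lambda\{\alpha\mid y\preceq S_t(\alpha)\}$. The functions $a_t$ are uniformly computable rational-valued semimeasures increasing to~$a$.

\emph{The construction.} Let $n_0=0$ and $n_{j+1}=n_j+j+2$. Strings of length $n_j$ are called \emph{nodes of level~$j$}. To \emph{open} such a node means to place mass $4^{-(j+1)}$ on each of its extensions of level $j+1$. This uses mass $2^{-j}$ in total. Let $\nu(y)$ be the mass currently placed on all the extensions of $y$, including $y$ itself. Let
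$$
\kappa(y)=\prod_{j\colon n_j<|y|}(1+2^{-j}),
$$
so $1\le\kappa(y)<8$. A string $y$ is \emph{bad} at stage $t$ if $a_t(y)>\kappa(y)\nu(y)$ at the start of this stage.

At stage $0$ we visit the empty string and open it. At stage $t\ge1$ we walk from the empty string until we reach a node that has not been opened. From a string $y$ we go to $y0$ if $y0$ is not bad, and to $y1$ otherwise. Then we open the node $z_t$ where the walk ends.

\emph{A walk contains no bad strings.} The empty string is not bad, since it has $\nu\ge1$. If the walk continues from $y$, then
$$
\kappa(y)\nu(y)\le\kappa(y0)\nu(y0)+\kappa(y1)\nu(y1).
$$
Indeed, this is an equality if $y$ is not a node. If $y$ is an opened node of level $j$, then the mass on $y$ itself is at most $4^{-j}$, while $\nu(y0)+\nu(y1)\ge2^{-j}$. Since $a_t$ is a semimeasure, it follows that $y$ is bad if both its children are.

\emph{The walks converge.} Suppose that a walk goes from $y$ to $y1$. All nodes that are prefixes of $y$ are already opened, so $\nu(y0)$ can grow only when a walk enters $y0$. Therefore $y0$ stays bad forever. So the direction taken at a given string changes at most once, from $0$ to $1$. Also, each node ends at most one walk. Hence the walks converge to an infinite sequence $\beta$, and a prefix of $\beta$ that has been visited once lies on all later walks. Since walks avoid bad strings, in the limit
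\begin{equation}\label{eq:along}
a(y)\le8\nu(y)\quad\text{for all }y\preceq\beta.
\end{equation}

\emph{The total mass is at most $3$.} After stage $t$, an opened node either lies on the walk of this stage or extends a string $y0$ such that this walk goes from $y$ to $y1$. Opening the nodes of the first kind used at most $\sum_j2^{-j}=2$. The strings $y0$ in question are bad and pairwise incomparable, so the nodes of the second kind used at most $\sum\nu(y0)\le\sum a_t(y0)\le1$.

\emph{The first machine.} By the Kraft--Chaitin lemma, we can assign a prefix-free code of length $2j+2$ to each node of level $j$ when it receives its mass $4^{-j}$. On this code the machine prints the node and halts. All its outputs are finite, and by~\eqref{eq:along} its output semimeasure is at least $\nu(y)/4\ge a(y)/32$ for $y\preceq\beta$.

\emph{The second machine.} Let $w_t$ be the shortest string on the walk of stage $t$ that was not visited earlier, and let
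$$
E_t=\{\alpha\mid w_t\preceq S_t(\alpha)\}.
$$
These sets are clopen and computable from $t$, and $E_0=\Omega$. If $t\ge1$ and $z_t$ has level $j$, then $n_{j-1}<|w_t|\le n_j$. At the start of stage $t$ no extension of $w_t$ has been opened, so $\nu(w_t)$ is at most half of the mass placed by opening a node of level $j-1$. As $w_t$ is not bad, $\lambda(E_t)=a_t(w_t)\le8\cdot2^{-j}$. Thus for every $t\ge0$ the measure of $E_t$ is at most $8$ times the mass placed at stage $t$, and $\sum_t\lambda(E_t)\le24$.

Split each $E_t$ into disjoint intervals $x\Omega$, and assign to the pairs $(t,x)$ prefix-free codes of length $|x|+5$. On such a code followed by $\gamma$, the machine sets $\alpha=x\gamma\in E_t$ and does the following for $u=t,t+1,\ldots$
\begin{quote}
If $u>t$ and $\alpha\in E_u$, halt. Otherwise, if $S_u(\alpha)$ is not on the walk of stage $u$, extend the output to $S_u(\alpha)$.
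\end{quote}

This machine never outputs~$\beta$. Its output is a prefix of $S(\alpha)$, so we may assume that $S(\alpha)=\beta$ and that it prints something at some step~$u$. Then $S_u(\alpha)$ is a prefix of $\beta$ that is not on the current walk, so it has not been visited yet. Let $w$ be its shortest unvisited prefix. Since $w\preceq\beta$, it is first visited at some stage $u'>u$, and then $w=w_{u'}$. So $\alpha\in E_{u'}$, and the machine halts by step~$u'$.

Finally, let $y\not\preceq\beta$, and let $\alpha$ be such that $y\preceq S(\alpha)$. Choose $u$ so large that $y\preceq S_u(\alpha)$ and $y$ is not on the walk of stage~$u$. Let $t\le u$ be maximal with $\alpha\in E_t$. The run for $(t,\alpha)$ reaches step $u$ and prints an extension of~$y$. So every such $\alpha$ gives an extension of $y$ for at least one~$t$. The coding scales measure by $2^{-5}$, and therefore the output semimeasure of the second machine at $y$ is at least $a(y)/32$.
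\end{proof}

We do not know an exact description of the sequences that have a random preimage under every dominant machine.

\end{document}
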